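\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Understanding Lipschitz-Penalized Generative Adversarial Nets\\ through One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of \citet{zhou18} on GANs whose discriminator is penalized by the square of its Lipschitz constant. The theorem says that the optimal discriminative function attains its Lipschitz bound wherever the pointwise loss is not stationary, and that the only Nash equilibrium has $P_g=P_r$. We derive it by substituting three explicit functions into one first-order inequality. The proof needs no duality, no transport plan and no smoothness of the discriminator, and it applies to arbitrary probability measures. We also show that two of the four claims, read literally, can fail at exceptional points. We prove those two almost everywhere in general, and at every point under conditions that cannot be dropped.
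\end{abstract}

\section{Introduction}

In Generative Adversarial Networks (GANs) \citep{gan}, the generator learns from the slope of a discriminative function. Controlling the Lipschitz constant of this function began with Wasserstein GAN \citep{wgan}, and it turned out to help with other losses too. \citet[Theorem~1]{zhou18} explained why. For a large family of losses, the optimal discriminative function links points of the two supports by segments of maximal slope, and these links disappear only when the generated distribution $P_g$ equals the real distribution $P_r$.

In this paper, we prove their theorem from a single inequality. The original argument differentiates the optimal value with respect to the Lipschitz bound, changes the discriminative function at one point, and invokes a separate theorem on gradient directions. In Section~\ref{sec_difficulty}, we explain why the one-point change is unavailable for continuous distributions, and we show by example that the words ``for all $x$'' in the theorem need a proviso.

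In Section~\ref{sec_main}, we state the result and describe the replacement, which is to cut the graph of the discriminative function with a cone. This device comes from the mass balance lemma of optimal transport \citep{evans,klartag}. Table~\ref{table1} compares the two arguments. The complete proof is in Appendix~\ref{app_proof}, and it relies only on elementary measure theory.

\begin{table}[h]
\caption{Ingredients of the two proofs. Here $f$ is optimal and $h$ is a test function.}
\label{table1}
\centering\small
\begin{tabular}{|l|p{6.3cm}|p{4.9cm}|}
\hline
 & \citet{zhou18} & This paper\\ \hline
Preparation & Two lemmas, based on the derivative of the optimal value in the Lipschitz bound & Eq.~(\ref{eq_key})\\ \hline
Claims (a), (b) & Change $f$ at one point & $h=\min(f,\text{cones})$\\ \hline
Claim (c) & Lower the bound until a pair attains it & $h=f\pm u$ and $h=0$\\ \hline
Claim (d) & Both lemmas, (a), and a theorem on $\nabla f$ & (c) and comparison with a constant\\ \hline
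\end{tabular}
\end{table}

\section{The Source of Difficulty in the Analysis}\label{sec_difficulty}

Let $P_g$ and $P_r$ be Borel probability measures on $\R^n$ with supports $S_g$ and $S_r$, and let $S=S_g\cup S_r$. For a fixed $\lambda>0$, the discriminator minimizes
\begin{equation}
J(h)=J_D(h)+\lambda\,k(h)^2,\qquad J_D(h)=\E_{P_g}[\phi(h)]+\E_{P_r}[\varphi(h)],
\end{equation}
over the Lipschitz functions $h:\R^n\to\R$ for which both expectations are finite. Here $k(h)$ is the Lipschitz constant. The losses $\phi,\varphi:\R\to\R$ are differentiable and satisfy
\begin{equation}\label{eq_loss}
\phi,\varphi\text{ are convex},\qquad \phi'>0>\varphi',\qquad \phi'(a)+\varphi'(a)=0\text{ for some }a.
\end{equation}
Throughout, $f$ is a minimizer and $k=k(f)$. Two points $x\neq y$ are \emph{tied} if $|f(y)-f(x)|=k\|y-x\|$. This is the ``bounding relationship'' of \citet{zhou18}.

Let $p_g$ and $p_r$ be finite Borel densities with respect to a $\sigma$-finite measure $\mu$, vanishing outside $S_g$ and $S_r$ respectively. One may use Lebesgue measure for continuous distributions, counting measure on the atoms for discrete ones, and $P_g+P_r$ in every case. The derivative of the pointwise loss with respect to the value $f(x)$ is
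\begin{equation}
w(x)=p_g(x)\,\phi'(f(x))+p_r(x)\,\varphi'(f(x)),
\end{equation}
which \citet{zhou18} write as $\nabla_{f^*(x)}\partial_xJ_D$. Note that $w(x)>0$ forces $p_g(x)>0$, and $w(x)<0$ forces $p_r(x)>0$.

With $f$ optimal for $P_g$, the pair $(P_g,f)$ is a \emph{Nash equilibrium} if no other generated distribution gives a larger $J(f)$. The original proof works with a first-order condition instead, namely $\nabla f(x)=0$ wherever $w(x)\ne0$. We call such a pair a \emph{stationary equilibrium}, and we treat both notions.

\subsection{A single value of $f$ cannot be adjusted}

The original proof argues that if $w(x)\neq0$ and $x$ is tied to no point, then moving the value $f(x)$ improves the objective. This works when $S$ is finite. At a non-isolated point of $S$, however, the change destroys continuity, and at a point without mass it leaves $J_D$ unchanged. Spreading the change over a small ball does not immediately help, because slopes near $x$ may come arbitrarily close to $k$ without reaching it. For the same reason, the absence of tied pairs does not by itself leave room to lower $k$.

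\subsection{Exceptional points do occur}\label{sec_example}

Take $\phi(u)=u$ and $\varphi(u)=-u$, and let $D\subset\R^2$ be the open unit disk centered at $(0,1)$. Let $P_g$ have a bounded Lebesgue density that is positive on $D$ and zero outside $\overline D$. Let $P_r$ be the image of $P_g$ under
\[
T(x_1,x_2)=(x_1+\tau(x_2),\,x_2),\qquad\text{where }\tau(u)=1/u\ \text{ or }\ \tau(u)=u.
\]
The chord of $D$ at height $u$ has length at most $2\sqrt{2u}$, so $m=\E_{P_g}[\tau(x_2)]$ is positive and finite. For every $h$,
\[
J(h)=\E_{P_g}[h(x)-h(Tx)]+\lambda k(h)^2\ \ge\ -m\,k(h)+\lambda k(h)^2\ \ge\ -m^2/(4\lambda),
\]
with equality for $f(x)=mx_1/(2\lambda)$. For this minimizer, the origin is tied only to points of the horizontal axis. For either choice of $\tau$, that axis meets $S$ only at the origin. Hence the origin is tied to no point of $S$.

If $\tau(u)=1/u$, then $S_r$ is unbounded and misses the axis, because $x_1>1/x_2-1$ on $T(D)$. The origin is therefore an untied point of $S_g\setminus S_r$. This contradicts the literal form of claim~(b) below, even when $p_g$, $p_r$ and $f$ are all smooth. With $p_g=1_{\overline D}/\pi$, it also contradicts claim~(a), although $w|_S$ is constant near the origin.

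If $\tau(u)=u$, then $S$ is bounded. We may still set $p_g(0)=1$ and $p_r(0)=0$ without changing the distributions, and then (a) fails at the origin. Thus a statement about every point needs a condition on the support and, for (a), a condition on the densities.

\section{A Simple Solution: One First-Order Inequality}\label{sec_main}

\subsection{The main result}

\begin{theorem}\label{theorem}
Let $\phi$ and $\varphi$ satisfy Eq.~(\ref{eq_loss}), and let $f$ minimize $J$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a point $x\in S$ is tied to some point of $S$, or else $w(x)=0$;
\item a point $x\in S\setminus(S_g\cap S_r)$ is tied to some point of $S$;
\item if $P_g\neq P_r$, then $k>0$ and there are tied points $x,y\in S$ with $w(x)\neq0$;
\item every Nash or stationary equilibrium has $P_g=P_r$ and $k=0$, and $P_g=P_r$ with the constant function $a$ is an equilibrium of both kinds.
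\end{enumerate}
Claims (a) and (b) always hold for $(P_g+P_r)$-almost every $x$. They hold for every $x$ when $S$ is bounded, and for every interior point $x$ of $S$ otherwise, provided in (a) that $w|_S$ is continuous at $x$.
\end{theorem}

These are the four claims of \citet[Theorem~1]{zhou18}, and Section~\ref{sec_example} shows that neither proviso in the last sentence can be dropped. Claim~(a) holds at all points for discrete distributions, since $w\ne0$ only at atoms. It also holds at all points for continuous Lebesgue densities with any support, since $w(x)\neq0$ then makes $x$ interior to $S$. Claim~(b) holds at all points for any two distributions with bounded supports, however singular they are. Claim~(c) is stronger than the original, which assumes $S_g=S_r$ and asserts only that a tied pair exists.

\subsection{Three test functions give the four claims}

Moving $f$ slightly towards another function $h$ cannot decrease $J$. To first order, this says
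\begin{equation}\label{eq_key}
\int w\,(h-f)\,d\mu\ \ge\ 2\lambda k\,\big(k-k(h)\big).
\end{equation}
The first test function is the minimum of $f$ and a cone of slope $k$ whose tip lies just below the graph at $x$. Taking a minimum does not raise the Lipschitz constant, so there is no constraint to check. The cut lowers $f$ near $x$, and otherwise only at points that are almost tied to $x$. If $w>0$ near $x$, the first effect is a gain, and optimality forces a compensating loss at real samples. This yields (a) and (b).

The other two test functions yield (c), and with it (d). If $k=0$, the right side of Eq.~(\ref{eq_key}) vanishes for all $h$, and bounded perturbations $h=f\pm u$ show that $P_g=P_r$. If $k>0$, then $h=0$ shows that $w$ cannot vanish almost everywhere. Appendix~\ref{app_proof} carries out these steps.

\section{Conclusion}

We have derived the bounding relationships and the equilibrium of Lipschitz-penalized GANs from Eq.~(\ref{eq_key}). One argument covers discrete, continuous and singular distributions, and it makes precise at which points the bounding relationships are guaranteed.

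\textbf{Remark 1:} The proof also identifies the partner. Almost every $x$ with $w(x)>0$ satisfies $f(y)-f(x)=k\|y-x\|$ for some $y\neq x$ in $S_r$. When $S$ is bounded, so does every $x\in S_g\setminus S_r$. Thus $f$ rises at its maximal slope from such a generated sample to a real one.

\textbf{Remark 2:} The proof never uses the inner product, so Theorem~\ref{theorem} holds for any norm on $\R^n$.

\section{Related work}

The theorem is due to \citet{zhou18}, and so is the idea of linking the conditions $k=0$, $w=0$ and $P_g=P_r$. \citet[Theorem~2]{zhou19} restate it for smooth $f$ and add the conclusion $w(x)\neq0$ to (c). Since the minimizer in Section~\ref{sec_example} is linear, that version needs the same provisos. We use no result of either paper.

The closest earlier technique is the mass balance lemma of \citet[Lemma~5.1]{evans}, which concerns the linear Monge--Kantorovich problem. Our cone cut is the perturbation in \citet[Lemma~4.3]{klartag}, and the passage to the limit over a compact set also follows his argument. A one-sided form appears in \citet[Lemma~5.4]{assouline}, and envelopes of cones go back to \citet{mcshane}. Eq.~(\ref{eq_key}) is an instance of the usual first-order condition of convex optimization. Our contribution is to show that these two tools suffice for the whole theorem, including its pointwise claims, and to give the examples that limit those claims.

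Tied pairs can also be reached through duality. For the Wasserstein loss, \citet{wgangp} read them off an optimal coupling. For Lipschitz-penalized $f$-divergences on compact spaces, \citet{terjek} obtains an optimal critic that is a multiple of a Kantorovich potential. That route rests on duality theorems and the existence of optimal couplings, both of which the present proof avoids.

Finally, claim~(d) lets the generator choose any distribution. For restricted generators, an equilibrium need not exist \citep{farnia}.

\appendix
\section{Proof of Theorem~\ref{theorem}}\label{app_proof}

\begin{lemma}\label{lem}
Let $h$ be Lipschitz, with $\min(f,-M)\le h\le\max(f,M)$ for some constant $M$. Then $w(h-f)$ is $\mu$-integrable and Eq.~(\ref{eq_key}) holds.
\end{lemma}

\begin{proof}
For $0<\varepsilon\le1$, the function $f_\varepsilon=f+\varepsilon(h-f)$ obeys the same bounds as $h$. Its two expected losses are therefore finite, because $\phi$ and $\varphi$ are monotone. Since $k(f_\varepsilon)\le k+\varepsilon(k(h)-k)$, optimality of $f$ gives
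\[
\int\Big[p_g\frac{\phi(f_\varepsilon)-\phi(f)}{\varepsilon}+p_r\frac{\varphi(f_\varepsilon)-\varphi(f)}{\varepsilon}\Big]d\mu\ \ge\ 2\lambda k\big(k-k(h)\big)-\varepsilon\lambda\big(k-k(h)\big)^2 .
\]
By convexity, the integrand decreases to $w(h-f)$ as $\varepsilon\downarrow0$. Monotone convergence gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theorem}}]
Write $x\prec y$ if $x\neq y$ and $f(y)-f(x)=k\|y-x\|$. Replacing $(f,P_g,P_r,\phi(u),\varphi(u))$ by $(-f,P_r,P_g,\varphi(-u),\phi(-u))$ preserves the hypotheses and the ties, and it turns $w$ into $-w$. So it suffices to treat $w(x)>0$ in (a) and $x\in S_g\setminus S_r$ in (b).

For a nonempty compact set $K$, define
\[
s_K(y)=\min_{x\in K}\big[f(x)+k\|y-x\|\big]-f(y).
\]
This function is continuous, nonnegative and zero on $K$. The sum $f+s_K$ is $k$-Lipschitz and bounded below. Hence, for $t>0$, Lemma~\ref{lem} applies to $h=\min(f,\,f+s_K-t)$, and $k(h)\le k$. As $f-h=(t-s_K)_+$, we obtain
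\begin{equation}\label{eq_cone}
\int w\,(1-s_K/t)_+\,d\mu\ \le\ 0\qquad\text{for all }t>0 .
\end{equation}

(i) \emph{Claims (a) and (b) almost everywhere.}
Let $U$ be the set of points $x$ with $w(x)>0$ such that no $y\in S_r$ has $x\prec y$. It is Borel, since $\{(x,y):y\in S_r,\ x\prec y\}$ is $\sigma$-compact and so is its projection. Suppose $\mu(U)>0$. Then $P_g(U)>0$, so $U$ contains a compact set $K$ with $P_g(K)>0$, and $\int_Kw\,d\mu>0$. Let $t\downarrow0$ in Eq.~(\ref{eq_cone}). The integrand is dominated by its absolute value at $t=1$, so
\[
\int_{\{s_K=0\}}w\,d\mu\le0 .
\]
Thus $w(y)<0$ at some zero $y$ of $s_K$. This $y$ lies in $S_r\setminus K$, and $s_K(y)=0$ gives $x\prec y$ for some $x\in K$, contrary to $K\subset U$. So $\mu(U)=0$, which proves (a). Claim (b) follows, because $w=p_g\phi'(f)>0$ at $(P_g+P_r)$-almost every point of $S_g\setminus S_r$.

(ii) \emph{Claims (a) and (b) at a given point.}
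Let $x$ be a continuity point of $w|_S$ with $w(x)>0$, or a point of $S_g\setminus S_r$. In both cases $x\in S_g$, and on every small enough open ball $B$ centered at $x$ we have $w\ge0$, with $w>0$ wherever $p_g>0$. Take $K=\{x\}$ and write $s=s_K$. The neighborhood $B\cap\{s<t\}$ of $x$ has positive $P_g$-mass, so $B$ contributes a positive amount to Eq.~(\ref{eq_cone}). Hence some $y\notin B$ has $w(y)<0$ and $s(y)<t$. Since $t$ is arbitrary,
\[
\inf_{S_r\setminus B}s=0 .
\]
If $S$ is bounded, the infimum is attained at some $y$, and $x\prec y$. In general, $s$ is nondecreasing along each ray from $x$, because $f$ is $k$-Lipschitz. So $s$ has infimum zero on the compact sphere $\partial B$, and $x\prec y$ for some $y\in\partial B$. If $x$ is interior to $S$, we choose $B$ with $\partial B\subset S$.

(iii) \emph{Claim (c).}
Suppose $k=0$, so that $f$ is a constant $c$. For bounded Lipschitz $u$, Lemma~\ref{lem} with $h=f\pm u$ gives
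\[
\phi'(c)\,\E_{P_g}[u]=-\varphi'(c)\,\E_{P_r}[u].
\]
The choice $u=1$ shows that the two positive coefficients agree. Bounded Lipschitz functions determine a probability measure, so $P_g=P_r$. Therefore $P_g\neq P_r$ implies $k>0$. Lemma~\ref{lem} with $h=0$ then gives $\int wf\,d\mu\le-2\lambda k^2<0$. So $\{w\neq0\}$ has positive $(P_g+P_r)$-measure, and (i) provides the tied pair.

(iv) \emph{Claim (d).}
If $P_g=P_r$, then $J(h)\ge J(a)+\lambda k(h)^2$ for all $h$, since $a$ minimizes the convex function $\phi+\varphi$. So the constant $a$ is optimal, and every minimizer has $k=0$. A constant has zero gradient and gives all generated distributions the same value, so $(P_r,a)$ is an equilibrium of both kinds. It remains to exclude $P_g\neq P_r$, in which case $k>0$ by (c).

At a Nash equilibrium, comparison with point masses gives $\E_{P_g}[\phi(f)]\ge\phi(f(z))$ for all $z$. So $f$ has a maximum value $c$ and equals it $P_g$-almost surely. As $\varphi$ is decreasing, $J(c)\le J_D(f)<J(f)$, contrary to the optimality of $f$.

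At a stationary equilibrium, take the tied points $x,y$ of (c), with $w(x)\neq0$. A $k$-Lipschitz function that changes by $k\|y-x\|$ along the segment $[x,y]$ is affine there, with slope $\pm k\neq0$. This contradicts $\nabla f(x)=0$.
\end{proof}

\end{document}
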